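\documentclass[11pt]{article}
\usepackage{natbib}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\ve}[2]{\langle #1 , #2 \rangle}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\eqdef}{\stackrel{\text{def}}{=}}
\DeclareMathOperator{\conv}{Conv}

\newtheorem{thrm}{Theorem}
\newtheorem{ssmptn}{Assumption}
\theoremstyle{definition}
\newtheorem{xmpl}[thrm]{Example}

\begin{document}

\title{A simpler convergence proof\\ for the generalized power method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we simplify the proof of the convergence theorem of Journ\'ee, Nesterov, Richt\'arik and Sepulchre for the generalized power method. The theorem bounds the sum of the squared step lengths when the objective or the convex hull of the feasible set is strongly convex. Existing arguments apply strong convexity of the set with two separate choices, a weight on a chord and a direction in which to leave the chord. The shortest of them fix the weight at $\tfrac12$ and lose a factor of two. We take the weight to be the norm of the perturbing vector. Only one variable then remains, and the definition of the dual norm gives the full constant. The proof takes a few lines, uses no auxiliary result, and is valid for every norm. Finally, we show by examples that the constant is attained and that no fixed weight on the chord can deliver it.
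\end{abstract}

\section{Introduction}

The \emph{generalized power method} is a first-order scheme for the problem
\begin{equation}\tag{P}
f^*=\max_{x\in\Q} f(x),
\end{equation}
in which $f$ is convex and $\Q$ is compact. Each iteration linearizes $f$ at the current point and moves to a maximizer of the linearization over $\Q$. For a positive definite quadratic form on the unit sphere this is the classical power iteration. \citet{JNRS} brought four models of sparse principal component analysis into the form (P). Their main theoretical result (Theorem~4 in their paper) is an explicit bound on the sum of the squared step lengths of the method.

\bigskip
The scheme is the method of \citet{FW56} with unit step size. \citet{LT13} point this out, and trace its use on polyhedra to \citet{Man96}. More recently, \citet{AK25} prove convergence of the iterates for smooth, strongly convex $f$ under the Kurdyka--{\L}ojasiewicz condition. These analyses do not exploit the curvature of $\Q$.

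Curvature is where the work in the theorem lies. It enters through what is now called the \emph{scaling inequality}: on a strongly convex set, a linear functional decreases at least quadratically with the distance from its maximizer. In Euclidean space this is the classical supporting ball property (see, e.g., \citet{Vial83}, or \citet[Lemma~2.2]{Pok26b} for a recent statement). \citet[Proposition~3]{JNRS} prove it by moving a point of a chord in the direction of steepest ascent, and then sliding that point to the end of the chord. \citet[Lemma~3.6]{KLLS20} treat more general distance functions, with the point and the direction as independent variables. The shortest argument we know uses only the midpoint of the chord (\citet[Lemma~2.1]{KdP20}; \citet[Lemma~A.1]{Pok26a}), but it yields half of the required constant.

\bigskip
In this paper we prove the theorem with its original constant (Section~\ref{sec:analysis}), by an argument that needs a single optimization, as the midpoint argument does. The idea is to let one vector $u$ of the open unit ball determine both choices: its direction is the direction of the perturbation, and its \emph{length} is the position on the chord. We have not seen this substitution in the literature, and it is our contribution. The surrounding plan, which is to compare the new iterate with a perturbed point of the chord and then to sum the gains in $f$, belongs to \citet{JNRS}. We also give two examples (Section~\ref{sec:examples}) and describe which steps of the earlier proofs disappear (Section~\ref{sec:comparison}).

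\bigskip
\textbf{Notation.} Throughout, $\E$ is a finite-dimensional real vector space with an arbitrary norm $\|\cdot\|$, and $\ve{g}{x}$ is the value of a linear functional $g\in\E^*$ at $x\in\E$. The dual norm is
\begin{equation}\label{eq:dual}
\|g\|_*\eqdef\sup_{\|u\|<1}\ve{g}{u}.
\end{equation}
\citet{JNRS} work with the special case $\|x\|=\ve{Gx}{x}^{1/2}$, where $G$ is self-adjoint and positive definite, so that $\|g\|_*=\ve{g}{G^{-1}g}^{1/2}$. We write $\conv(\Q)$ for the convex hull of $\Q$ and $f'(x)$ for any subgradient of $f$ at $x$.

\section{The gradient method and its convergence}

Let $f:\E\to\R$ be convex, possibly nonsmooth, and let $\Q\subset\E$ be nonempty and compact, possibly nonconvex.

\subsection{Algorithm}

The method starts at a point $x_0\in\Q$ and generates
\begin{equation}\label{eq:method}
\boxed{x_{k+1}\in\operatorname{Arg}\max_{z\in\Q}\ve{f'(x_k)}{z},\qquad k\geq0,}
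\end{equation}
with ties broken arbitrarily.\footnote{In the 2008 preprint of \citet{JNRS} the algorithm accepts any $x_0\in\E$. The proof there uses $x_0\in\Q$, and without this condition the estimate is false (Example~\ref{ex:sharp}). For an infeasible start, the theorem applies from $x_1$ onwards.}

\subsection{Analysis}\label{sec:analysis}

The estimate involves three constants $\delta_f,\sigma_f,\sigma_\Q\geq0$, specified by the following assumptions.

\begin{ssmptn}\label{ass:1}
Every subgradient at every $x\in\Q$ satisfies $\|f'(x)\|_*\geq\delta_f$.
\end{ssmptn}

\begin{ssmptn}\label{ass:2}
For all $x,y\in\E$,
\[
f(y)-f(x)\geq\ve{f'(x)}{y-x}+\frac{\sigma_f}{2}\|y-x\|^2.
\]
\end{ssmptn}

\begin{ssmptn}\label{ass:3}
For all $x,y\in\conv(\Q)$ and $\alpha\in[0,1]$,
\begin{equation}\label{eq:set}
\alpha y+(1-\alpha)x+w\in\conv(\Q)
\quad\text{whenever}\quad
\|w\|=\frac{\sigma_\Q}{2}\alpha(1-\alpha)\|y-x\|^2.
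\end{equation}
\end{ssmptn}

Each assumption holds automatically when its constant is zero. Positive values of $\sigma_f$ and $\sigma_\Q$ mean that $f$ and $\conv(\Q)$, respectively, are \emph{strongly convex}. Theorem~4 of \citet{JNRS} is the case of the next statement in which $\delta_f$ and at least one of $\sigma_f$, $\sigma_\Q$ are positive and the norm is Euclidean.

\begin{thrm}[Convergence]\label{thm:main}
Suppose that Assumptions~\ref{ass:1}--\ref{ass:3} hold with $\sigma_\Q\delta_f+\sigma_f>0$. Then for every $N\geq0$ the iterates \eqref{eq:method} satisfy
\begin{equation}\label{eq:main}
\sum_{k=0}^N\|x_{k+1}-x_k\|^2\leq\frac{2(f^*-f(x_0))}{\sigma_\Q\delta_f+\sigma_f}.
\end{equation}
\end{thrm}

\begin{proof}
Write $x=x_k$, $y=x_{k+1}$, $g=f'(x_k)$ and $r=\frac{\sigma_\Q}{2}\|y-x\|^2$. For any $u$ with $\|u\|<1$, Assumption~\ref{ass:3} with $\alpha=\|u\|$ and $w=(1-\alpha)ru$ reads
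\[
\alpha y+(1-\alpha)(x+ru)\in\conv(\Q).
\]
Since $y$ maximizes $g$ on $\Q$, hence on $\conv(\Q)$, and $\alpha<1$, it follows that
\begin{equation}\label{eq:key}
\ve{g}{x+ru}\leq\ve{g}{y}.
\end{equation}
By \eqref{eq:dual}, this says that $\ve{g}{y-x}\geq r\|g\|_*$. Assumptions~\ref{ass:1} and~\ref{ass:2} now give
\[
f(x_{k+1})-f(x_k)\geq\frac{\sigma_\Q\delta_f+\sigma_f}{2}\,\|x_{k+1}-x_k\|^2.
\]
Sum over $k=0,\dots,N$ and use $f(x_{N+1})\leq f^*$.
\end{proof}

Inequality \eqref{eq:key} explains the theorem. By construction, the linear model rates $x_{k+1}$ at least as highly as $x_k$. On a strongly convex set it rates $x_{k+1}$ at least as highly as \emph{every point within distance $r$ of $x_k$}, feasible or not. The model has slope at least $\delta_f$, so the step gains at least $r\delta_f$.

\subsection{Sharpness of the estimate}\label{sec:examples}

The first example shows that the constant in \eqref{eq:main} cannot be improved.

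\begin{xmpl}[Equality]\label{ex:sharp}
Take any constants with $\sigma_\Q>0$ and $\sigma_\Q\delta_f+\sigma_f>0$. On $\E=\R$ let
\[
d=\frac{2}{\sigma_\Q},\qquad \Q=\{0,d\},\qquad f(x)=\delta_f x+\frac{\sigma_f}{2}x^2.
\]
Assumptions~\ref{ass:1} and~\ref{ass:2} clearly hold. In \eqref{eq:set} we have $|y-x|\leq d$, and so $|w|\leq\alpha(1-\alpha)|y-x|$. The perturbed point therefore stays between $x$ and $y$, which gives Assumption~\ref{ass:3}. The sequence $x_0=0$, $x_1=x_2=\dots=d$ obeys \eqref{eq:method}, and
\[
2(f^*-f(x_0))=2\delta_f d+\sigma_f d^2=(\sigma_\Q\delta_f+\sigma_f)\,d^2.
\]
Thus \eqref{eq:main} is an equality. For the infeasible start $x_0=2d$, its right-hand side would be negative.
\end{xmpl}

The second example shows why the weight $\alpha$ must be allowed to vary.

\begin{xmpl}[Weights bounded away from one]\label{ex:weights}
Fix $a\in(0,1)$. In the Euclidean plane choose unit vectors $e$ and $x_0$ with $\ve{e}{x_0}=-a/2$, and let
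\[
f(z)=\ve{e}{z},\qquad \Q=\{z \;|\; \|z\|\leq2,\ \ve{e}{z}\leq0\}.
\]
Here $\delta_f=1$, $\sigma_f=0$, $f^*=0$, and \eqref{eq:method} allows $x_1=0$. If $0\leq\alpha\leq a$ and $\|w\|=\frac12\alpha(1-\alpha)$, then $z=\alpha x_1+(1-\alpha)x_0+w$ satisfies
\[
\|z\|\leq\tfrac98,\qquad \ve{e}{z}\leq\tfrac12(1-\alpha)(\alpha-a)\leq0.
\]
So \eqref{eq:set} holds with $\sigma_\Q=1$ for $(x,y)=(x_0,x_1)$ and all $\alpha\leq a$. Yet for $N=0$ the left-hand side of \eqref{eq:main} is $1$ and the right-hand side is $a$. Consequently, an argument that invokes \eqref{eq:set} only for $(x,y)=(x_k,x_{k+1})$ and only with $\alpha\leq a$ loses a factor of at least $1/a$.
\end{xmpl}

\section{Comparison with existing proofs}\label{sec:comparison}

We keep the symbols $x,y,g,r$ from the proof of Theorem~\ref{thm:main}. The arguments differ in how they reach the scaling inequality $\ve{g}{y-x}\geq r\|g\|_*$; the summation that follows is the original one.

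\bigskip
\textbf{The original argument.} \citet{JNRS} first construct the unit vector $G^{-1}g/\|g\|_*$ on which $g$ attains its norm. They then insert it in \eqref{eq:set} with a free weight $\alpha$ and evaluate $g$ along the resulting parabolic arc. This gives an inequality that is quadratic in $\alpha$. Last, they remove $\alpha$, which amounts to dividing by $1-\alpha$ and letting $\alpha\to1$. In our proof no extremal vector is constructed, and $\alpha$ is already absent from \eqref{eq:key}, so it needs no separate limit. Since we never divide by $\|g\|_*$, $r$ or $\|u\|$, the same lines cover the cases $g=0$, $\sigma_\Q=0$ and $x=y$.

\bigskip
\textbf{A free direction.} One can avoid the extremal vector by leaving the direction free alongside the weight, as \citet{KLLS20} do. There are then two variables to eliminate. Setting $\alpha=\|u\|$ leaves one. The limiting process survives only in the supremum \eqref{eq:dual}, which is needed anyway to produce $\|g\|_*$.

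\bigskip
\textbf{The midpoint argument.} The proofs of \citet{KdP20} and \citet{Pok26a} also dispense with the free weight, by setting $\alpha=\frac12$. They obtain $\ve{g}{y-x}\geq\frac12r\|g\|_*$, which suffices for their purposes but would replace $\sigma_\Q$ by $\sigma_\Q/2$ in \eqref{eq:main}. By Example~\ref{ex:weights} with $a=\frac12$, this loss is unavoidable if only the midpoint of the chord is used.

\section{Conclusion}

We have proved the convergence theorem for the generalized power method directly from its assumptions and with its exact constant. The original proof was already short, and the saving is correspondingly modest: the choice of an extremal direction and the limit along the chord are both replaced by the substitution $\alpha=\|u\|$. What remains is one application of each assumption, the definition of the dual norm, and a telescoping sum.

\end{document}
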